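\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Args}{\mathcal{A}}
\newcommand{\Contexts}{\mathcal{C}}
\newcommand{\Part}{\mathcal{P}}
\newcommand{\lin}{\textsf{in}}
\newcommand{\lout}{\textsf{out}}
\newcommand{\lund}{\textsf{undec}}
\newcommand{\rest}{\mathrm{rest}}

\title{From Defeats to Extensions: The Cost of Sharing Values Across Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A context-dependent argumentation framework specifies, for each of $k$ contexts, which attacks among $n$ arguments succeed. Sadowski and Chudziak decide in polynomial time whether one value assignment, with a value ordering per context, reproduces all the defeats. For the problem of reproducing only the extensions, over the same arguments and attacks, they ask for a similar criterion or an improvement on brute force. We prove limits on both. For defeats, a failure is always witnessed by at most two contexts. For extensions, the largest minimal witness has $2^{(1+o(1))n}$ contexts under grounded semantics, and $n^{(1/2+o(1))n}$ under complete, preferred, and stable semantics. These bounds are unconditional. They exclude every context-by-context criterion whose accepted partitions are closed under common refinement, as those of the criterion for defeats are. Exhaustive search decides the problem in $n^{(1+o(1))n}k$ time. Assuming the Strong Exponential Time Hypothesis, none of the four semantics admits an algorithm running in $n^{(1-\varepsilon)n}k^{O(1)}$ time for any $\varepsilon>0$. All lower bounds hold without self-attacks and when each context, taken alone, is induced by an audience.
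\end{abstract}

\noindent\textbf{Keywords:} abstract argumentation $\cdot$ value-based argumentation $\cdot$ realisability $\cdot$ lower bounds

\section{Introduction}\label{sec:intro}

A Dung framework determines its extensions from a directed graph of arguments and attacks \cite{dung}. A value-based argumentation framework (VAF) obtains many such graphs from one: each argument carries a value, and each audience discards the attacks that run against its ordering of the values \cite{benchcapon}. The orderings vary, but the value assignment is common to all audiences.

The context-dependent argumentation frameworks (CDAFs) of Sadowski and Chudziak let each context discard an arbitrary set of attacks \cite{lens,source}. A CDAF is \emph{representable} if some VAF, with an audience for each context, yields the same defeats. It is \emph{realisable} if some such VAF yields the same extensions. Representability has a partition criterion and a polynomial algorithm that only makes forced merges \cite{source}. For the realisability of a family of contexts, the same paper records only decidability, and names a criterion or an improvement on brute force as its main structural problem.

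We divide that problem into two questions. First, how many contexts must be examined together before a failure becomes visible? For defeats, two suffice. For extensions, the answer is about $2^n$ under grounded semantics and about $\sqrt{n!}$ under complete, preferred, and stable semantics, in both cases up to a factor $1+o(1)$ in the exponent. Second, can the search through value assignments be avoided? Under the Strong Exponential Time Hypothesis (SETH), even the leading constant in its exponent $n\log n$ cannot be lowered. Every context in our constructions is representable by itself, so all the difficulty comes from sharing the values.

The closest work besides \cite{source} varies one part of this setting. Airiau et al.\ \cite{airiau} explain several agents' frameworks by shared values and individual preferences, but what they observe are the defeats. Mahesar et al.\ \cite{mahesar} compute preferences from a single extension, and Zaninotto et al.\ \cite{zaninotto} decide in polynomial time whether some preference makes a given labelling complete; neither involves a value assignment shared between observations. In the study of signatures \cite{dunne}, one set of extensions is given and the attack relation is free. Our running-time bound uses a known device, packing logarithmically many variables into one object, as in the superexponential lower bounds of \cite{lms,cygan}. We know of no earlier bounds on minimal non-realisable families, or on the exponent of their decision problem.

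Section \ref{sec:obstructions} bounds the size of minimal non-realisable families from both sides and derives the consequence for criteria. Section \ref{sec:time} treats running time. Table \ref{tab:results} summarises the results, and Section \ref{sec:open} states what remains open.

\begin{table}[t]
\caption{One value assignment for $k$ contexts over $n$ arguments. An obstruction is a minimal set of contexts that no single assignment serves.}
\label{tab:results}
\centering
\small
\begin{tabular}{llll}
\toprule
To be reproduced & Largest obstruction & Time & Excluded by SETH \\
\midrule
Defeats & $2$ & polynomial \cite{source} & \\
Grounded extension & $2^{(1+o(1))n}$ & $n^{(1+o(1))n}k$ & $n^{(1-\varepsilon)n}k^{O(1)}$ \\
Complete, preferred, or stable extensions & $n^{(1/2+o(1))n}$ & $n^{(1+o(1))n}k$ & $n^{(1-\varepsilon)n}k^{O(1)}$ \\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

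A CDAF $\langle \Args,R,\Contexts,\delta\rangle$ consists of a finite set $\Args$ of arguments, an attack relation $R\subseteq\Args\times\Args$, a non-empty finite set $\Contexts$ of contexts, and a function $\delta\colon\Contexts\times R\to\{0,1\}$ \cite{lens,source}. Context $c$ has the defeat relation $R_c=\{(a,b)\in R:\delta(c,(a,b))=1\}$ and the framework $AF_c=\langle\Args,R_c\rangle$. As in \cite{source}, a blocked attack is deleted. The word \emph{attack} always refers to $R$, and \emph{defeat} to the subrelation under discussion. We write $U\to U'$ if every member of $U$ attacks every member of $U'$, and $U\leftrightarrow U'$ if this holds in both directions. We put $n=|\Args|$, $k=|\Contexts|$, and $[t]=\{1,\dots,t\}$. Logarithms are binary.

A \emph{complete labelling} assigns \lin, \lout, or \lund{} to each argument, so that an argument is \lin{} iff all its defeaters are \lout, and \lout{} iff some defeater is \lin{} \cite{caminada}. The \lin-sets of these labellings are the \emph{complete} extensions. The least one is \emph{grounded}, the maximal ones are \emph{preferred}, and those whose labelling has no \lund{} are \emph{stable}. Throughout, $\sigma$ is one of these four semantics.

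We use the following standard facts \cite{dung,baroni}. A set is \emph{admissible} if it is conflict-free and defeats every defeater of its members; the preferred extensions are the maximal admissible sets. A set is stable iff it is conflict-free and defeats every argument outside it, and stable extensions are preferred. If a set receives no defeat from outside, each complete labelling of its subframework extends to a complete labelling of the whole framework (\emph{directionality}).

A value assignment matters only through the partition $\Part$ of $\Args$ into classes of equal value, and an audience is a strict total order on the classes. We encode the two together as a \emph{$\Part$-ranking}: a map $r\colon\Args\to[n]$ with $r(a)=r(b)$ iff $a$ and $b$ share a class. Its defeats are
\[
R_r=\{(a,b)\in R: r(a)\ge r(b)\},
\]
and $AF_r=\langle\Args,R_r\rangle$. Every cycle of $R_r$ lies within one class. We specify rankings by lists $U_1\succ U_2\succ\cdots$ of unions of classes, highest first. The classes within an entry are ordered arbitrarily unless stated otherwise, and ``$\rest$'' stands for all unlisted arguments.

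\begin{definition}[realisability and obstructions]\label{def:real}
A partition $\Part$ \emph{represents} a context $c$ if $R_r=R_c$ for some $\Part$-ranking $r$. It \emph{realises} $c$ under $\sigma$ if $\sigma(AF_r)=\sigma(AF_c)$ for some $\Part$-ranking $r$. A set of contexts is \emph{representable}, or \emph{realisable}, if one partition represents, or realises, all its members. An \emph{obstruction} is an inclusion-minimal non-realisable set of contexts. We write $h_\sigma(n)$ for the largest size of an obstruction in a CDAF with $n$ arguments.
\end{definition}

Thus $h_\sigma(n)$ is a Helly number: a family is realisable as soon as all its subfamilies of at most that size are. \textsc{Family Realisability} asks whether the set $\Contexts$ of a given CDAF is realisable. The number of values is unrestricted.

\section{Obstructions and Their Size}\label{sec:obstructions}

We begin with defeats, for comparison.

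\begin{proposition}\label{prop:pairs}
A set of contexts is representable iff each subset of at most two contexts is.
\end{proposition}

\begin{proof}
Only sufficiency needs an argument. If $\Part$ represents $c$ and $c'$, every cycle of $R_c$ lies within a class and so is a cycle of $R_{c'}$, and conversely. Hence all contexts have the same partition $\mathcal{Q}$ into strongly connected components. Given $c$, choose a ranking $r$ with $R_r=R_c$. Split each of its classes into components and order these topologically, sources highest. Attacks within an old class remain defeats, and attacks between old classes keep their status. So $\mathcal{Q}$ represents $c$.
\end{proof}

The worked instance of \cite{source} shows that two contexts can be needed.

\subsection{The bounds and their consequence}

\begin{theorem}\label{thm:helly}
Under grounded semantics,
\[
2^{\,n-O(n\log\log n/\log n)}\;\le\;h_\sigma(n)\;\le\;2^n .
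\]
Under each of the complete, preferred, and stable semantics,
\[
n^{n/2}\,2^{-O(n\log\log n)}\;\le\;h_\sigma(n)\;\le\;n^{n/2}+1 .
\]
The lower bounds hold for CDAFs without self-attacks in which each single context is representable.
\end{theorem}

\begin{proof}[Proof of the upper bounds]
Take an obstruction with $k$ contexts. For each member $c$, choose a partition $\Part_c$ that realises all the others; it cannot realise $c$. It follows that the partitions $\Part_c$ are pairwise distinct, and so are the sets $\sigma(AF_c)$. A grounded extension is a single subset of $\Args$, which gives $k\le 2^n$ in that case.

For any semantics and each ordered pair $c\ne c'$, choose a $\Part_c$-ranking $r$ with $\sigma(AF_r)=\sigma(AF_{c'})$. The classes of $r$ determine $c$, and its extensions determine $c'$. There are $n^n$ maps from $\Args$ to $[n]$, so $k(k-1)\le n^n$ and $k\le n^{n/2}+1$.
\end{proof}

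The lower bounds are proved in Sections \ref{sec:multi} and \ref{sec:grounded}. We first explain what they say about criteria. A \emph{forced-merge criterion} assigns to each context $c$ a set $\Phi(c)$ of partitions of $\Args$ that depends only on $\Args$, $R$, and $R_c$, and that contains the coarsest common refinement of any two of its members. It accepts a family iff the sets $\Phi(c)$ have a common member. We place no limit on the cost of computing $\Phi$.

The criterion of \cite{source} has this form. Its value-consistent partitions are those that represent every context. If two rankings induce $R_c$, so does their lexicographic combination, whose classes form the coarsest common refinement.

\begin{corollary}\label{cor:criterion}
For each of the four semantics and all sufficiently large $n$, no forced-merge criterion characterises the realisable families on $n$ arguments.
\end{corollary}

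\begin{proof}
We show that a rejected family has a rejected subfamily of at most $n$ contexts; Theorem \ref{thm:helly} then gives the claim. Start with the partition $\Part$ into singletons. Choose a context $c$ with $\Part\notin\Phi(c)$. If $\Part$ refines no member of $\Phi(c)$, stop. Otherwise replace $\Part$ by the finest member of $\Phi(c)$ that it refines, and repeat. At all times $\Part$ refines every partition accepted by all the contexts chosen so far, so on stopping there is no such partition. Each replacement reduces the number of classes, so at most $n$ contexts are chosen.
\end{proof}

\subsection{Complete, preferred, and stable semantics}\label{sec:multi}

To approach the upper bound we need about $n^{n/2}$ partitions, each with about $n^{n/2}$ orderings that can be told apart by their extensions. Our partitions are perfect matchings between two sets $X$ and $Y$. A context prescribes a coarse order on $Y$, and the matching carries that order over to $X$. The prescribed extensions can be obtained unless $X$ then comes out sorted.

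Extensions constrain ranks through the following lemma. It refines Bench-Capon's observation that multiple preferred extensions require a cycle within one value \cite{benchcapon}.

\begin{lemma}\label{lem:top}
If $E$ and $E'$ are distinct preferred extensions of $AF_r$, then $\max r(E\setminus E')=\max r(E'\setminus E)$.
\end{lemma}

\begin{proof}
Both differences are non-empty. Suppose $\mu=\max r(E\setminus E')>\max r(E'\setminus E)$, and put $H=\{a\in E:r(a)\ge\mu\}$. Defeaters of members of $H$, and their defeaters in turn, have rank at least $\mu$, so $H$ is admissible. Every member of $E'$ of rank at least $\mu$ lies in $E$, so $E'$ defeats no member of $H$. Since $E'$ is admissible, $H$ then defeats no member of $E'$. Hence $E'\cup H$ is admissible and strictly contains $E'$, a contradiction.
\end{proof}

\paragraph{The attack relation.} Fix $s\ge1$ and $t\ge2$. Let $X$ be an array of arguments with rows $X_1,\dots,X_t$ and $s$ columns, let $Y$ be a further set of $st$ arguments, and put $K=X\cup Y$. Let $S$ contain one \emph{switch} for each row and each column, attacking exactly that row or column. Add the pairs $Q_0=\{e,\bar e\}$ and $Q_a=\{p_a,\bar p_a\}$ for $a\in[t]$, an argument $u$, and a directed three-cycle $Z$. The remaining attacks are an acyclic tournament on $X$ and
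\[
X\leftrightarrow Y,\qquad
e\leftrightarrow\bar e,\quad e\to X,\quad \bar e\to Y,\qquad
p_a\leftrightarrow\bar p_a,\quad p_a\to X_a\cup Y,\qquad
Z\to X\to u\to Z .
\]
There are $2st+s+3t+6$ arguments and no self-attacks.

For a bijection $\pi\colon X\to Y$, let $\Part_\pi$ have the classes $\{x,\pi(x)\}$ for $x\in X$, the classes $Q_0,\dots,Q_t$ and $Z$, and singletons otherwise. Under any $\Part_\pi$-ranking the switches are \lin. Each pair $Q_a$ has three possible \emph{states}: either member \lin{} and the other \lout, or both \lund. By directionality, every combination of states occurs in a complete labelling.

Call $f\colon Y\to[t]$ \emph{balanced} if it takes each value $s$ times. A bijection $\pi$ determines the balanced map $f_\pi$ with value $a$ on $\pi(X_a)$, and every balanced map arises in this way.

We now define three kinds of contexts. For each we describe a $\Part_\pi$-ranking and show that its $\sigma$-extensions do not depend on $\pi$ or on the arbitrary choices. The context is the defeat relation of any one of these rankings. It is therefore representable, and it is realised by every $\Part_\pi$ to which the description applies.

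\paragraph{The context $c_0$.} For any $\pi$, use
\[
u\succ Z\succ Q_0\succ K\succ\rest,
\]
with the classes of $K$ ordered so that every tournament attack fails. Then $u$ is \lin{} and $Z$ is \lout. If $e$ is \lin, then $X$ is \lout{} and $Y$ is \lin. If $\bar e$ is \lin, then $Y$ is \lout{} and $X$ is \lin. Otherwise all of $K$ is \lund. None of this depends on $\pi$.

\paragraph{The contexts $c_x$.} For $x\in X$, let $S_x$ be the set of switches that do not attack $x$. For any $\pi$, use
\[
u\succ Z\succ S_x\succ\{x,\pi(x)\}\succ K\setminus\{x,\pi(x)\}\succ\rest .
\]
Then $u$ is \lin, while $Z$ and $X\setminus\{x\}$ are \lout. Apart from these \lout{} arguments, the only defeater of $x$ is $\pi(x)$, and the only defeater of each $y\in Y$ is $x$. So $x$ is \lin{} and $Y$ is \lout, or the reverse, or all of them are \lund. Each possibility occurs with every combination of states, whatever $\pi$ is.

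\paragraph{The contexts $c_f$.} Let $f$ be balanced and let $\pi$ be any bijection with $f_\pi\ne f$; one exists because $t\ge2$. Let $K_a$ be the union of the classes $\{x,\pi(x)\}$ with $f(\pi(x))=a$. Use
\[
Q_0\succ Q_t\succ K_t\succ Q_{t-1}\succ K_{t-1}\succ\cdots\succ Q_1\succ K_1\succ u\succ S .
\]
Put $Z$ above this list for complete and preferred semantics, and below it for stable semantics.

In this ranking $p_a$ defeats $y\in Y$ iff $a\ge f(y)$. The maps $f$ and $f_\pi$ differ and have the same sum, so $f(y)>f_\pi(y)$ for some $y$. Then $x^*=\pi^{-1}(y)$ is ranked above the argument $p_a$ of its own row. All defeaters of $x^*$ therefore lie in $K\cup Z\cup\{e\}$. There are three cases.

\begin{enumerate}
\item \emph{The argument $e$ is \lin.} Then $\bar e$ and $X$ are \lout, and $u$ is \lin. The cycle $Z$ is \lund{} if it is on top and \lout{} if it is at the bottom. The label of each $y\in Y$ is determined by the labels of the $p_a$ with $a\ge f(y)$.
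\item \emph{The argument $e$ is not \lin, and $Z$ is on top.} No member of $Y$ is \lin, since $\bar e$ is not \lout. No member of $X$ is \lin, since $Z$ is \lund. So $x^*$ is not \lout, and $u$ is not \lin. The extension consists of $S$ and the \lin{} members of $Q_0,\dots,Q_t$.
\item \emph{The argument $e$ is not \lin, and $Z$ is at the bottom.} Such a labelling is not stable. If it were, $\bar e$ would be \lin{} and $Y$ would be \lout. Either $x^*$ or one of its defeaters in $X$ would then be \lin, making $u$ \lout{} and leaving the three-cycle $Z$ \lund.
\end{enumerate}

So the $\sigma$-extensions do not depend on $\pi$. For $B\subseteq[t]$, with $\max\emptyset=0$, put
\[
E_B=S\cup\{e,u\}\cup\{p_a:a\in B\}\cup\{\bar p_a:a\in[t]\setminus B\}\cup\{y\in Y:f(y)>\max B\}.
\]
With $Z$ at the bottom, the stable extensions of $c_f$ are exactly the sets $E_B$. With $Z$ on top, the states determine the complete extension, so a complete extension that meets every pair is preferred. This applies to the sets $E_B$ and to
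\[
E^*=S\cup\{\bar e,p_1,\dots,p_t\}.
\]

\begin{lemma}\label{lem:family}
Under complete, preferred, or stable semantics, the family consisting of $c_0$, all $c_x$, and all $c_f$ is not realisable. It becomes realisable when any one context $c_f$ is removed.
\end{lemma}

\begin{proof}
If $f_\pi=f$, then $\Part_\pi$ realises every context other than $c_f$, by construction. This proves the second claim.

Suppose that some partition $\Part$ realises the whole family. Frameworks with the same complete extensions have the same preferred extensions, so we may assume that $\sigma$ is preferred or stable. In both cases Lemma \ref{lem:top} applies to $\sigma$-extensions.

The context $c_0$ has a $\sigma$-extension containing $X$. An attack within a class always succeeds, so the tournament forces the members of $X$ into distinct classes. The context $c_x$ has two $\sigma$-extensions whose differences are $\{x\}$ and $Y$. By Lemma \ref{lem:top}, $x$ shares its class with some $\pi(x)\in Y$. The map $\pi$ is injective, hence bijective. The context $c_x$ also has two $\sigma$-extensions whose differences are $\{e\}$ and $\{\bar e\}$, so $e$ and $\bar e$ share a class.

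Now let $f=f_\pi$, and let $r$ be a $\Part$-ranking with the $\sigma$-extensions of $c_f$. For each $a\in[t]$,
\[
E_{\{a\}}\setminus E_\emptyset=\{p_a\}
\qquad\text{and}\qquad
E_\emptyset\setminus E_{\{a\}}\supseteq f^{-1}(a)=\pi(X_a).
\]
Lemma \ref{lem:top} gives $r(p_a)\ge r(\pi(x))=r(x)$ for every $x\in X_a$. So $\{p_1,\dots,p_t\}$ defeats all of $X$ in $AF_r$.

Under preferred semantics, $E^*$ is a complete extension of $AF_r$ that defeats every attacker of $u$ and omits $u$. This is impossible.

Under stable semantics, replace $e$ by $\bar e$ in the stable extension $E_{[t]}$ of $AF_r$. The new set is conflict-free, because it contains neither $e$ nor a member of $Y$. It defeats $e$, because $r(e)=r(\bar e)$. It also defeats every other argument outside it, because $e$ attacks only $\bar e$ and $X$, and the $p_a$ defeat $X$. So $AF_r$ has a stable extension without $e$, whereas $c_f$ has none.
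\end{proof}

\paragraph{The count.} By Lemma \ref{lem:family}, the family contains an obstruction, and that obstruction includes every $c_f$. The number of balanced maps is
\[
\frac{(st)!}{(s!)^t}\;\ge\;\frac{(st/3)^{st}}{s^{st}}\;=\;(t/3)^{st}.
\]
For large $n$, take $s=\lceil\log n\rceil$ and $t=\lfloor(n-s-6)/(2s+3)\rfloor$. Pad to $n$ arguments with isolated ones; these join every extension under every ranking and do not affect realisability. Then $st=n/2-O(n/\log n)$ and $\log(t/3)=\log n-O(\log\log n)$. This proves the second lower bound of Theorem \ref{thm:helly}.

\paragraph{The smallest instance.} Let $s=1$ and $t=2$, with $X_a=\{x_a\}$, $Y=\{y_1,y_2\}$, and $f(y_a)=a$. The extensions of $c_f$ force each $p_a$ to be ranked at least as high as $y_a$. If each $x_a$ shares its value with $y_a$, then $p_1$ and $p_2$ together defend $u$, and the extensions come out wrong. The crossed matching allows the order $Q_2\succ\{x_1,y_2\}\succ Q_1\succ\{x_2,y_1\}$, in which $x_1$ escapes $p_1$. Each of the two balanced maps thus excludes exactly one of the two matchings.

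\subsection{Grounded semantics}\label{sec:grounded}

With a single extension, Lemma \ref{lem:top} is of no use. We force shared values through cycles of undecided arguments, which also govern the single-labelling problem of \cite{zaninotto}. The construction is stated in a general form so that Section \ref{sec:time} can reuse it.

\begin{definition}[core]\label{def:core}
A \emph{core} has disjoint sets of arguments $X$, $Y$, and $S$, with $K=X\cup Y$. Its attacks are $X\leftrightarrow Y$, an acyclic tournament on a subset $X_0\subseteq X$, and some attacks from the switches $S$ to $K$. For $W\subseteq K$, let $S_W$ be the set of switches that attack no member of $W$. Call $W$ \emph{selectable} if each member of $K\setminus W$ has an attacker in $S_W$. We require $X_0$, and every pair $\{x,y\}$ with $x\in X$ and $y\in Y$, to be selectable.

A \emph{guarded core} also has a set $G$ of guards, a non-empty set $\Delta$ of detectors, and two arguments $o$ and $u$. The additional attacks are $o\to G\cup\Delta$, $X\to\Delta\to u$, some attacks from $K$ to $G$, and some attacks from $G$ to $\Delta$.
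\end{definition}

A partition is \emph{plain} if every argument outside $K$ forms a class by itself. It \emph{separates} $X_0$ if no two members of $X_0$ share a class. It \emph{joins} $W$ if some member of $W\cap X$ shares a class with some member of $W\cap Y$. A \emph{test} for a property of partitions is a representable context such that every partition realising it has the property, and every plain partition with the property realises it.

\begin{lemma}\label{lem:sep}
In a core or a guarded core, under each of the four semantics, there is a test for separating $X_0$.
\end{lemma}

\begin{proof}
For a plain partition that separates $X_0$, use
\[
u\succ\Delta\succ G\succ o\succ S_{X_0}\succ K\succ\rest,
\]
omitting the first four entries in an unguarded core. Order the classes of $K$ so that every tournament attack fails. The arguments outside $K$ are undefeated, $K\setminus X_0$ is \lout, and $X_0$ is \lin. So the only extension is $(\Args\setminus K)\cup X_0$. Take the defeat relation of one such ranking as the context. Any ranking with this extension makes $X_0$ conflict-free, so its partition separates $X_0$.
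\end{proof}

For $\Gamma\subseteq G$ and $d\in\Delta$, put
\[
W(\Gamma,d)=\{v\in K:\text{there is no }g\in\Gamma\text{ with }v\to g\to d\}.
\]

\begin{lemma}\label{lem:guard}
In a guarded core, let $\Gamma\subseteq G$ be such that some $W(\Gamma,d)$ meets both $X$ and $Y$. Under grounded semantics there is a test for joining at least one of the sets $W(\Gamma,d)$, $d\in\Delta$.
\end{lemma}

\begin{proof}
Put $E=S\cup\{o\}\cup\Gamma$. Consider a plain partition in which $x\in X$ and $y\in Y$ share a class and both lie in $W(\Gamma,d)$. Let $\Gamma_d$ be the set of members of $\Gamma$ that attack $d$, and use
\[
\Gamma\setminus\Gamma_d\succ S_{\{x,y\}}\succ K\succ d\succ\Gamma_d\succ o\succ\rest .
\]
The switches, $o$, and $\Gamma\setminus\Gamma_d$ are undefeated and so are \lin. Hence $K\setminus\{x,y\}$, $G\setminus\Gamma$, and $\Delta\setminus\{d\}$ are \lout. All defeaters of $\Gamma_d$ lie in $K\setminus\{x,y\}$, so $\Gamma_d$ is \lin. This leaves $x$, $y$, $d$, and $u$. Each has a defeater among these four and none in $E$, so labelling them \lund{} gives a complete labelling. The grounded extension is therefore $E$. Take the defeat relation of one such ranking as the context.

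Conversely, let $r$ be any ranking with grounded extension $E$. Since $u$ is not \lin, some detector $d$ is not \lout. No detector is \lin, so $d$ is \lund. Every \lund{} argument has an \lund{} defeater. Following such defeaters backwards from $d$, we reach a cycle of \lund{} arguments with a common rank of at least $r(d)$. Every cycle of $R$ lies in $K$ and meets both $X$ and $Y$.

Suppose a member $v$ of this cycle satisfies $v\to g\to d$ with $g\in\Gamma$. As $g$ is \lin{} and $v$ is not \lout, the attack on $g$ fails, so $r(g)>r(v)\ge r(d)$. Then $g$ defeats $d$, and $d$ is \lout, a contradiction. The cycle therefore lies in $W(\Gamma,d)$, and the partition of $r$ joins this set.
\end{proof}

\paragraph{The family.} Fix $s,t\ge1$. Let $\mathcal{T}$ be the set of $s$-element subsets of $[2s]$, and put $q=|\mathcal{T}|$. Take $X=X_0=\{x_T:T\in\mathcal{T}\}$ and $Y=\{y_1,\dots,y_t\}$. Give each member of $K$ its own switch, so that all subsets of $K$ are selectable. The detectors are $d_1,\dots,d_{2s}$. The guards are $g_T$ for $T\in\mathcal{T}$ and $g_{a,i}$ for $a\in[t]$ and $i\in[2s]$, with attacks
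\[
x_T\to g_T\to\{d_i:i\notin T\},\qquad y_a\to g_{a,i}\to d_i .
\]
For $\rho\colon[t]\to\mathcal{T}$, let $\Gamma_\rho$ consist of all $g_T$ and those $g_{a,i}$ with $i\in\rho(a)$. Then
\[
W(\Gamma_\rho,d_i)=\{x_T:i\in T\}\cup\{y_a:i\notin\rho(a)\}.
\]
Since $|T|=|\rho(a)|$, the set $T\setminus\rho(a)$ is non-empty iff $T\ne\rho(a)$. Lemma \ref{lem:guard} thus gives a test $c_\rho$ for the property that some $y_a$ shares a class with some $x_T$, $T\ne\rho(a)$.

Take all the $c_\rho$ together with the test for separating $X$. In a partition that separates $X$, each $y_a$ shares a class with at most one $x_T$. Let $\rho(a)$ be that $T$, or arbitrary if there is none; the partition then fails $c_\rho$. So the family is not realisable. On the other hand, the plain partition that separates $X$ and puts each $y_a$ with $x_{\rho(a)}$ realises every context except $c_\rho$. Hence the family contains an obstruction with at least $q^t$ contexts.

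\paragraph{The count.} The construction has $2st+2t+3q+2s+2$ arguments. For large $n$, take $s=\lfloor(\log n)/4\rfloor$, so that $q\le\sqrt n$. Choose $t$ as large as $n$ allows and pad with isolated arguments. Then $t=O(n/\log n)$ and $2st=n-O(n/\log n)$. From $q\ge 2^{2s}/(2s+1)$ we obtain
\[
\log q^t\;\ge\;2st-t\log(2s+1)\;=\;n-O(n\log\log n/\log n).
\]
This completes the proof of Theorem \ref{thm:helly}.

\section{The Cost of Deciding Realisability}\label{sec:time}

Large obstructions do not by themselves exclude a fast algorithm, since they are also large inputs. We now give a conditional lower bound with a nearly linear number of contexts.

Let $\lambda_w$ be the infimum of all $\lambda$ such that satisfiability of CNF formulas with $M$ variables and at most $w$ literals per clause ($w$-CNFs) is decidable in $O(2^{\lambda M})$ time. The Exponential Time Hypothesis (ETH) states that $\lambda_3>0$, and SETH states that $\lambda_w\to1$ as $w\to\infty$ \cite{ip,ipz}.

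\begin{theorem}\label{thm:time}
Fix any of the four semantics.
\begin{itemize}
\item[(a)] \textsc{Family Realisability} is decidable in $n^n2^{O(n)}k$ time.
\item[(b)] Let $\alpha>0$. Suppose the problem is decidable in $O(n^{\alpha n})$ time on CDAFs without self-attacks in which $k\le n\log^2n$ and each single context is representable. Then $\lambda_w\le\alpha$ for every $w$.
\end{itemize}
In particular, SETH excludes time $n^{(1-\varepsilon)n}k^{O(1)}$ for every $\varepsilon>0$, and ETH excludes time $n^{o(n)}k^{O(1)}$.
\end{theorem}

Part (a) is exhaustive search. There are at most $n^n$ pairs of a partition and an order on its classes. For each pair and each context, compare the extensions in $2^{O(n)}$ time, and accept if some partition serves all contexts. Part (b) needs one more test.

\begin{lemma}\label{lem:join}
In a core, let $W$ be selectable, meet both $X$ and $Y$, and contain at most one member of $X_0$. Under complete, preferred, and stable semantics there is a test for joining $W$. Under grounded semantics the same holds in a guarded core that adds $|S|+3$ arguments and does not depend on $W$.
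\end{lemma}

\begin{proof}
For grounded semantics, use a single detector $d$. For each switch add a guard that attacks $d$ and whose attackers in $K$ are the targets of that switch. If $\Gamma$ consists of the guards of the switches in $S_W$, then $W(\Gamma,d)=W$, and Lemma \ref{lem:guard} applies.

For the other semantics put $I=W\cap X$ and $J=W\cap Y$. Consider a plain partition with a class $H$ that contains some $x\in I$ and some $y\in J$, and use
\[
S_W\succ H\succ K\setminus H\succ\rest .
\]
Then $S$ is \lin{} and $K\setminus W$ is \lout. No switch defeats a member of $W$, and all defeats within $W$ run between $I$ and $J$. Each member of $I\cap H$ defeats all of $J$, and each member of $J\cap H$ defeats all of $I$.

If some member of $I$ is \lin, then $y$ is \lout{} and so has an \lin{} defeater in $I\cap H$. Then all of $J$ is \lout{} and all of $I$ is \lin. The same holds with $I$ and $J$ exchanged. If no member of $W$ is \lin, all are \lund. Each of these three labellings is complete. So the complete extensions are $S$, $S\cup I$, and $S\cup J$, and the last two are the preferred and the stable ones.

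Take the defeat relation of one such ranking as the context. Any ranking with the same $\sigma$-extensions has $S\cup I$ and $S\cup J$ among its preferred extensions. Lemma \ref{lem:top} then gives $\max r(I)=\max r(J)$, so its partition joins $W$.
\end{proof}

Every test above can be written down in polynomial time, using a partition into singletons and at most one pair.

\begin{proof}[Proof of Theorem \ref{thm:time}(b)]
Fix $w\ge3$ and $\eta>0$.

\emph{Bounding occurrences.} The sparsification lemma \cite{ipz} provides a constant $C$ and an algorithm with the following guarantee. In $2^{\eta M}M^{O(1)}$ time, it rewrites a $w$-CNF with $M$ variables as a disjunction of at most $2^{\eta M}$ $w$-CNFs on the same variables, each with at most $CM$ clauses. In each of them, at most $\eta M$ variables occur in more than $b=wC/\eta$ clauses. Try all assignments to these variables, simplify, and discard formulas with an empty clause. At most $2^{2\eta M}$ formulas remain, in which each variable occurs in at most $b$ clauses. We translate each such formula $\psi$ into a CDAF, assuming that $M$ is large.

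\emph{Blocks.} Put $\ell=\lfloor\log M-3\log\log M\rfloor$. Divide the variables into $N=\lceil M/\ell\rceil$ blocks of size $\ell$, adding unused variables if necessary. Call two blocks adjacent if some clause meets both. The degree is at most $\ell bw$, so greedy colouring gives a proper colouring $\gamma\colon[N]\to[\chi]$ with $\chi=O(\log M)$.

\emph{The core.} Let
\[
Y=[\chi]\times\{0,1\}^\ell,\qquad X_0=\{\hat y:y\in Y\},\qquad X=X_0\cup\{x_1,\dots,x_N\}.
\]
Give each member of $Y\cup X_0$ its own switch. For each colour $j$, each of the $\lceil\log(N+1)\rceil$ binary positions, and each bit value, add a switch attacking those $x_i$ for which $\gamma(i)=j$ and $i$ has that bit in that position.

Every $W\subseteq K$ with at most one $x_i$ of each colour is selectable. Indeed, let $x_i\notin W$. If $W$ contains some $x_{i'}$ of the same colour, use a position in which $i$ and $i'$ differ; otherwise use any position. In particular, the requirements of Definition \ref{def:core} hold. For grounded semantics, extend the core as in Lemma \ref{lem:join}.

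\emph{The contexts.} Take the test for separating $X_0$, and tests for joining each of the following sets:
\begin{enumerate}
\item $\{\hat y,y\}$, for each $y\in Y$;
\item $\{x_i\}\cup(\{\gamma(i)\}\times\{0,1\}^\ell)$, for each $i\in[N]$;
\item for each clause, the set that contains, for every block $i$ meeting the clause, the argument $x_i$ and all $(\gamma(i),\tau)$ such that assigning $\tau$ to block $i$ makes a literal of the clause true.
\end{enumerate}
The blocks that meet a clause have distinct colours, so Lemma \ref{lem:join} applies to all these sets.

\emph{Correctness.} Suppose that the block assignments $\tau_1,\dots,\tau_N$ satisfy $\psi$. Consider the plain partition whose classes in $K$ are
\[
\{y,\hat y\}\cup\{x_i:(\gamma(i),\tau_i)=y\},\qquad y\in Y.
\]
It separates $X_0$ and joins every listed set, so it realises all contexts.

Conversely, let any partition realise all contexts. By the separation test and the tests of the first kind, the members of $Y$ lie in distinct classes. By the tests of the second kind, each $x_i$ then shares its class with exactly one member of $Y$, and this member has the form $(\gamma(i),\tau_i)$. The test of a clause yields a block $i$ meeting the clause for which $(\gamma(i),\tau_i)$ lies in the clause's set. No other block of that colour meets the clause, so $\tau_i$ satisfies it. Hence $\tau_1,\dots,\tau_N$ satisfy $\psi$.

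\emph{Size and time.} We have $|Y|=O(M/\log^2M)$ and $|S|=2|Y|+O(\log^2M)$. With or without guards,
\[
n=N+O(M/\log^2M)=(1+o(1))\,M/\log M .
\]
So $n^n\le 2^{(1+o(1))M}$. Also $k=O(M)$, which is at most $n\log^2n$ for large $M$. There are no self-attacks, and every context is a test and so is representable. The assumed algorithm therefore decides the original formula in $2^{(\alpha+2\eta+o(1))M}$ time. Since $\eta$ was arbitrary, $\lambda_w\le\alpha$. The final statement of the theorem follows because $k^{O(1)}$ is polynomial in $n$ on these instances.
\end{proof}

\section{Open Problems}\label{sec:open}

Theorem \ref{thm:helly} determines $\log h_\sigma(n)$ asymptotically but leaves lower-order gaps. We do not know whether the factor $2^{-O(n\log\log n)}$ can be improved to $2^{-O(n)}$, or whether grounded obstructions can have $2^n/n^{O(1)}$ contexts. Theorem \ref{thm:time} uses a growing number of contexts and does not settle whether time $2^{O(n)}$ is possible for fixed $k$. Our constructions use many values and arguments of large degree, so the sharp bounds for a fixed number of values, or for attack graphs of bounded degree, are also open. Finally, the proofs concern the deletion of blocked attacks and do not cover their inversion.

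\section{Conclusion}\label{sec:conclusion}

Whether shared values can explain the defeats of a CDAF is decided by its pairs of contexts. Whether they can explain its extensions may depend on $2^{(1+o(1))n}$ contexts jointly under grounded semantics, and on $n^{(1/2+o(1))n}$ under complete, preferred, and stable semantics, and no more are ever needed. The forced-merge criterion for representability therefore has no counterpart for realisability. If SETH holds, exhaustive search already attains the best leading constant in the exponent, and substantially faster algorithms require restrictions on the instances.

\begin{thebibliography}{99}

\bibitem{dung}
P.~M. Dung.
On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games.
\emph{Artificial Intelligence}, 77(2):321--357, 1995.

\bibitem{benchcapon}
T.~J.~M. Bench-Capon.
Persuasion in practical argument using value-based argumentation frameworks.
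\emph{Journal of Logic and Computation}, 13(3):429--448, 2003.

\bibitem{lens}
A.~Sadowski and J.~A. Chudziak.
Choosing the lens: Strategic perspective activation in context-dependent argumentation.
arXiv:2605.31581, 2026.

\bibitem{source}
A.~Sadowski and J.~A. Chudziak.
From contexts to values: Context-dependent defeat in abstract argumentation.
arXiv:2608.15536, 2026.

\bibitem{airiau}
S.~Airiau, E.~Bonzon, U.~Endriss, N.~Maudet, and J.~Rossit.
Rationalisation of profiles of abstract argumentation frameworks: Characterisation and complexity.
\emph{Journal of Artificial Intelligence Research}, 60:149--177, 2017.

\bibitem{mahesar}
Q.~Mahesar, N.~Oren, and W.~W. Vasconcelos.
An extension-based approach for computing and verifying preferences in abstract argumentation.
arXiv:2403.17653, 2024.

\bibitem{zaninotto}
A.~Zaninotto, B.~Yun, N.~Oren, and S.~Vesic.
On the existence of an inverse solution for preference-based reductions in argumentation.
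arXiv:2604.22958, 2026.

\bibitem{dunne}
P.~E. Dunne, W.~Dvo\v{r}\'ak, T.~Linsbichler, and S.~Woltran.
Characteristics of multiple viewpoints in abstract argumentation.
\emph{Artificial Intelligence}, 228:153--178, 2015.

\bibitem{lms}
D.~Lokshtanov, D.~Marx, and S.~Saurabh.
Slightly superexponential parameterized problems.
\emph{SIAM Journal on Computing}, 47(3):675--702, 2018.

\bibitem{cygan}
M.~Cygan, F.~V. Fomin, A.~Golovnev, A.~S. Kulikov, I.~Mihajlin, J.~Pachocki, and A.~Soca{\l}a.
Tight lower bounds on graph embedding problems.
\emph{Journal of the ACM}, 64(3), article 18, 2017.

\bibitem{caminada}
M.~Caminada.
On the issue of reinstatement in argumentation.
In \emph{Proc.\ JELIA}, pages 111--123, 2006.

\bibitem{baroni}
P.~Baroni and M.~Giacomin.
On principle-based evaluation of extension-based argumentation semantics.
\emph{Artificial Intelligence}, 171(10--15):675--700, 2007.

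\bibitem{ip}
R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT.
\emph{Journal of Computer and System Sciences}, 62(2):367--375, 2001.

\bibitem{ipz}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{Journal of Computer and System Sciences}, 63(4):512--530, 2001.

\end{thebibliography}

\end{document}
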